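# Local shift sensitivity versus maximum bias: a sharp constant for the high-dimensional normal mean

Claude

*Autonomous unpublished manuscript*

**Summary:** The local shift sensitivity and the maximum bias of multivariate location estimators are studied jointly at the $\epsilon$-contaminated $d$-variate normal model with identity covariance. An estimator whose Euclidean local shift sensitivity is at most $L$ at every sample has maximum bias at least $\epsilon\sqrt d/(4(1-\epsilon)L)$. The constant is sharp. If $L\to\infty$ and $L/\sqrt d\to0$, one translation and orthogonally equivariant estimator attains the bound asymptotically for every fixed $\epsilon\in(0,1/2)$. The lower bound extends to all $L^p$-norms and has a finite sample version. For $1<p\le2$ the order of the best bias is determined for all $L$ above a constant.

**Keywords:** Local shift sensitivity, $L^p$-norm, maximum bias, robustness, Steiner point, weighted $L^p$-median.

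## 1. Introduction

A robust estimator has to cope with a few gross errors and with many small inaccuracies. The maximum bias (Huber, 1964) measures the effect of the former, and the local shift sensitivity (Hampel, 1974) that of the latter. In his study of weighted $L^p$-depth, Zuo (2004) formulated the local shift sensitivity in $L^p$-norms. He observed that it is finite for the depth under a Lipschitz weight but can be infinite for the induced median. He also found that the gross error sensitivity of the spatial median at the normal model grows like $\sqrt d$.

A smooth weight removes the first defect at the normal model but leaves a bias of order $\sqrt d$. Indeed, the bias of the spatial median and of convex M-estimators is known to grow with the dimension (Lai *et al.*, 2016; Prasad *et al.*, 2019). The halfspace and projection medians have dimension-free bias (Chen and Tyler, 2002; Adrover and Yohai, 2002). This raises a question about all estimators: how small can the bias be if the local shift sensitivity may not exceed $L$?

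We show that in the Euclidean norm, at the normal model with identity covariance, the answer is
$$
(1+o(1))\,\frac{\epsilon}{4(1-\epsilon)}\,\frac{\sqrt d}{L}\qquad\text{when } L\to\infty,\quad L/\sqrt d\to0 . \tag{1}
$$
Here $\epsilon$ is fixed, and the bias is the large sample bias in each dimension. The lower bound holds without the $o(1)$ for every $d$ and $L$, and it assumes no equivariance. Its finite sample version shows that the bias order $\epsilon\sqrt d$ of a smoothly weighted $L^2$-median cannot be lowered without giving up bounded expected sensitivity. Most of the work goes into an estimator that attains the constant in (1).

The closest earlier work concerns different trade-offs. Jaffe *et al.* (2026) balance sensitivity against variance. Iverson *et al.* (2026) bound the change in an accurate estimator when a fraction of the sample is replaced. Nietert *et al.* (2024) and Pittas and Pensia (2024) allow outliers and small shifts together and obtain dimension-free errors for the mean. Their bounds control the distance to the parameter, whereas the local shift sensitivity controls the change in the estimate. Durocher and Kirkpatrick (2009) study a Lipschitz substitute for the spatial median under simultaneous shifts of all points. We are not aware of an earlier result of the form (1).

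Section 2 proves the lower bound. Section 3 constructs estimators that attain its order and then its constant. Section 4 has concluding remarks, and the longer proofs are in the Appendix.

## 2. A lower bound for all estimators

Throughout, $1/p+1/q=1$ and $\|\cdot\|=\|\cdot\|_2$. The vectors $Z$ and $g$ are standard normal in $\mathbb R^d$. An estimator is a sequence $T=(T_n)$ of measurable maps $T_n:(\mathbb R^d)^n\to\mathbb R^d$, each symmetric in its arguments.

**2.1. Local shift sensitivity and maximum bias.** Inserting the empirical influence function into the definition of the local shift sensitivity (Zuo, 2004, formulas (4) and (9)) gives the following.

**Definition 1** For a sample $X^{n-1}$ of size $n-1$, let
$$
LSS_p(T_n;X^{n-1})=\sup_{x\ne y}\frac{n\,\|T_n(X^{n-1},x)-T_n(X^{n-1},y)\|_p}{\|x-y\|_p}.
$$
Let $LSS_p(T)$ be the supremum over all $n$ and all samples.

Thus $LSS_p(T)\le L$ means that the estimate moves by at most $L$ times the average displacement of the data. The sample mean has $L=1$. Observations are drawn independently from
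$$
F=(1-\epsilon)N(\mu,I)+\epsilon Q,\qquad 0<\epsilon<1/2, \tag{2}
$$
where $\mu\in\mathbb R^d$ and the distribution $Q$ are arbitrary.

**Definition 2** The *maximum bias* $B_p(T;\epsilon)$ is the infimum of all $b$ such that $\Pr(\|T_n-\mu\|_p>b)\to0$ as $n\to\infty$, for every $\mu$ and $Q$. Put
$$
B_p^*(d,L,\epsilon)=\inf\{B_p(T;\epsilon):LSS_p(T)\le L\}.
$$

**2.2. The bound.** It suffices to contaminate by a shifted copy of the model, and to control the sensitivity on average. Write
$$
F_{\mu,a}=(1-\epsilon)N(\mu,I)+\epsilon N(\mu+a,I),\qquad \kappa=E\|Z\|_q,\qquad r=\frac{d+1}{2(1-\epsilon)\kappa L}.
$$

**Proposition 1** *Let $1\le p\le\infty$, $L>0$ and $n\ge1$. Let $T_n$ be continuous and of at most polynomial growth. Suppose that $E\,LSS_p(T_n;X^{n-1})\le L$ under $F_{\mu,a}$ for all $\mu$ and all $\|a\|_p\le r$. Then*
$$
\sup_{\mu,\ \|a\|_p\le r}\|E_{F_{\mu,a}}T_n-\mu\|_p\ \ge\ \frac{\epsilon(d+1)}{4(1-\epsilon)\kappa L}.
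$$

**Proof** The function $b(\mu,a)=E_{F_{\mu,a}}T_n-\mu$ is smooth. Fix $(\mu,a)$ with $\|a\|_p\le r$. The map $\psi(x)=nE\,T_n(X^{n-1},x)$ is $L$-Lipschitz in the $L^p$-norm. Put
$$
A_0=E\langle\psi(\mu+Z),Z\rangle,\qquad A_1=E\langle\psi(\mu+a+Z),Z\rangle .
$$
Hölder's inequality gives $A_0-A_1\le L\kappa\|a\|_p$. Differentiating the joint density and using the symmetry of $T_n$, we get
$$
\operatorname{div}_a b=\epsilon A_1,\qquad \operatorname{div}_\mu b=(1-\epsilon)A_0+\epsilon A_1-d .
$$
Hence
$$
\operatorname{div}_a b-\epsilon\operatorname{div}_\mu b=\epsilon\{d-(1-\epsilon)(A_0-A_1)\}\ge\epsilon\{d-(1-\epsilon)L\kappa\|a\|_p\}. \tag{3}
$$

Let $D_t=\{x:\|x\|_p\le t\}$. If a smooth vector field $v$ has $\|v\|_p\le\gamma$ on $D_t$, then the average of $\operatorname{div}v$ over $D_t$ is at most $d\gamma/t$ in absolute value. This follows from the divergence theorem, since at a boundary point $x$ with outer normal $\nu$ we have $|\langle v,\nu\rangle|\le\gamma\|\nu\|_q=(\gamma/t)\langle x,\nu\rangle$.

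Now average (3) over $(\mu,a)\in D_t\times D_r$. The average of $\|a\|_p$ is $rd/(d+1)$, so the right side averages to $\epsilon d/2$. Therefore
$$
\Big(\frac1r+\frac\epsilon t\Big)\sup_{D_t\times D_r}\|b\|_p\ge\frac\epsilon2 . \tag{4}
$$
Let $t\to\infty$. ∎

**Corollary 1** *For all $d$, $L>0$ and $1\le p\le\infty$,*
$$
B_p^*(d,L,\epsilon)\ge\frac{\epsilon(d+1)}{4(1-\epsilon)\kappa L}.\qquad\text{In particular,}\qquad B_2^*(d,L,\epsilon)\ge\frac{\epsilon\sqrt d}{4(1-\epsilon)L}.
$$

**Proof** Let $LSS_p(T)\le L$, and let $b_n$ be the function $b$ above for $T_n$. By the Efron–Stein inequality, each coordinate of $T_n$ has variance $O(1/n)$ under $F_{\mu,a}$. Thus $\limsup_n\|b_n(\mu,a)\|_p\le B_p(T;\epsilon)$ at every point. The $b_n$ are Lipschitz in $(\mu,a)$ with a common constant, so this bound holds uniformly on $D_t\times D_r$. In (4), let $n\to\infty$ and then $t\to\infty$. For $p=2$ use $\kappa\le\sqrt d$. ∎

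**Example 1** Let $T_n$ be the weighted $L^2$-median with $w(t)=\sqrt{t^2+d}$. It minimizes $\sum_i\rho(X_i-\theta)$, where $\rho(x)=w(\|x\|)$ satisfies
$$
\|\nabla\rho\|\le1,\qquad d\rho^{-3}I\preceq\nabla^2\rho\preceq d^{-1/2}I .
$$
Let $n\ge3$. Let $\bar s$ and $\bar\rho$ be the averages over $i<n$ of $\|X_i-\mu\|$ and of $\rho(X_i-T_n)$. Wherever the $n$th point lies, comparing $T_n$ with $\mu$ gives
$$
\|T_n-\mu\|-\bar s\le\bar\rho\le\bar s+\sqrt d+\|T_n-\mu\|/2 .
$$
Hence $\bar\rho\le3\bar s+2\sqrt d$. Implicit differentiation and Jensen's inequality yield
$$
LSS_2(T_n;X^{n-1})\le\tfrac32\,(2+3\bar s/\sqrt d)^3 .
$$
Under $F_{\mu,a}$ with $\|a\|\le\sqrt d$, the expectation is at most an absolute constant $L_1\ge3$. For $L=L_1$ we have $r\le\sqrt d$, so $T_n$ satisfies the hypothesis of Proposition 1.

Under (2) with $\mu=0$, this convex M-estimator converges to a point $\theta$ with $\|\nabla E\rho(\theta-Z)\|\le\epsilon/(1-\epsilon)$. The Hessian of $E\rho(\theta-Z)$ is at least $d(2d+\|\theta\|^2)^{-3/2}I$. Integrating along a ray gives
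$$
\frac{\|\theta\|}{2\sqrt{2d+\|\theta\|^2}}\le\frac{\epsilon}{1-\epsilon}.
$$
Thus $B_2(T;\epsilon)\le6\epsilon\sqrt d$ for $\epsilon\le1/4$. Any competitor satisfying the hypothesis of Proposition 1 with the same $L_1$ has worst-case mean bias at least $\epsilon\sqrt d/(4L_1)$ at every sample size.

## 3. Estimators attaining the bound

We construct functionals on the set $\mathcal P$ of distributions with finite mean. Call a functional $T$ *$L$-Lipschitz* if
$$
\|T(F)-T(\tilde F)\|_p\le L\,E\|X-\tilde X\|_p
$$
for every coupling of $X\sim F$ and $\tilde X\sim\tilde F$. The estimator $T(F_n)$, with $F_n$ the empirical distribution, then has $LSS_p\le L$.

Fix $\epsilon_0\in(0,1/2)$. Suppose that $T$ is Lipschitz and that $\|T(F)-\mu\|_p\le\varphi(\epsilon)$ for all $F\in\mathcal P$ of the form (2) with $\epsilon\le\epsilon_0$, where $\varphi$ is continuous. Then
$$
B_p(T;\epsilon)\le\varphi(\epsilon)\qquad(0<\epsilon<\epsilon_0). \tag{5}
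$$
To see this, write $F_n=(1-\epsilon_n)G_n+\epsilon_nQ_n$, where $G_n$ is the empirical distribution of the uncontaminated points. Almost surely $\epsilon_n\to\epsilon$, and $G_n\to N(\mu,I)$ in the 1-Wasserstein distance. Replacing $G_n$ by $N(\mu,I)$ therefore changes $T$ by $o(1)$, and $Q_n\in\mathcal P$ whatever $Q$ is.

**3.1. The order in $L^p$-norms.** Put $\alpha=(\epsilon_0+1/2)/2$ and $\ell=1/(1-2\alpha)$. For a real random variable $\xi$, let $\operatorname{tm}(\xi)=\ell\int_\alpha^{1-\alpha}F_\xi^{-1}(t)\,dt$ be its trimmed mean. Define the unscaled projection outlyingness
$$
O(m;F)=\sup_{\|u\|_q=1}|\langle u,m\rangle-\operatorname{tm}(\langle u,X\rangle)| .
$$
It is convex in $m$, and
$$
\|m-\tilde m\|_p\le O(m;F)+O(\tilde m;F),\qquad |O(m;F)-O(m;\tilde F)|\le\ell\,E\|X-\tilde X\|_p . \tag{6}
$$
The second inequality holds because the quantile coupling minimizes $E|\xi-\tilde\xi|$.

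The $t$-quantile of an $\epsilon$-contaminated standard normal variable is at most $\Phi^{-1}(t/(1-\epsilon))$, and $\Phi^{-1}$ is Lipschitz on $[\alpha,(1-\alpha)/(1-\epsilon_0)]$. So there is $b_0=b_0(\epsilon_0)$ such that, under (2) with $\epsilon\le\epsilon_0$ and for $p\le2$,
$$
O(\mu;F)\le b_0\,\epsilon\,d^{1/p-1/2}. \tag{7}
$$

Intersections of slabs around directional trimmed means were used by Lugosi and Mendelson (2021). We select the Steiner point of such a region, whose Lipschitz behavior is classical (see Przesławski and Yost, 1989), and apply it to blocks of coordinates.

**Proposition 2** *Let $1<p\le2$. There are constants $L_0$ and $C$, depending only on $p$ and $\epsilon_0$, such that the following holds for all $d$ and $L\ge L_0$. There is a translation equivariant $L$-Lipschitz functional $c$ with*
$$
\|c(F)-\mu\|_p\le C\,\epsilon\,d^{1/p}/\min(L,\sqrt d)
$$
*for all $F\in\mathcal P$ of the form (2) with $\epsilon\le\epsilon_0$. For $p=2$ it can be taken orthogonally equivariant. Moreover, for $0<\epsilon<\epsilon_0$,*
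$$
\frac1C\,\frac{\epsilon\,d^{1/p}}{\min(L,\sqrt d)}\le B_p^*(d,L,\epsilon)\le C\,\frac{\epsilon\,d^{1/p}}{\min(L,\sqrt d)} .
$$

**3.2. The constant in the Euclidean norm.** From now on $p=2$. Our main result is the following.

**Proposition 3** *Let $L_d\to\infty$ and $L_d/\sqrt d\to0$ as $d\to\infty$. For all large $d$ there are translation and orthogonally equivariant estimators $T^{(d)}$, not depending on $\epsilon$, with $LSS_2(T^{(d)})\le L_d$, such that for every fixed $\epsilon\in(0,1/2)$*
$$
\lim_{d\to\infty}\frac{L_d}{\sqrt d}\,B_2(T^{(d)};\epsilon)=\lim_{d\to\infty}\frac{L_d}{\sqrt d}\,B_2^*(d,L_d,\epsilon)=\frac{\epsilon}{4(1-\epsilon)} .
$$

For the construction, multiply the data by $\tau=L/\sqrt d\le1$. This change of units does not affect Lipschitz constants, and the model becomes
$$
F=(1-\epsilon)N(\mu,\tau^2I)+\epsilon Q,\qquad 0<\epsilon\le\epsilon_0,\quad Q\in\mathcal P. \tag{8}
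$$
A good observation now lies at distance about $L$ from $\mu$. Its projection on a subspace of bounded dimension, however, is close to that of $\mu$. This suggests a weighted mean with weights $(\lambda-\|P(x-\mu)\|)_+$, where $P$ projects on the directions in which the outliers are visible. These weights have slope 1 and multiply vectors of length $L$, so they use the whole allowance $L$. The difficulty is to choose $P$ and the center from the data at negligible further cost. We choose them by a randomly perturbed maximization and average over the perturbation.

Fix $\eta\in(0,1)$. For large $L$, Proposition 2 gives a translation and orthogonally equivariant, $\eta L$-Lipschitz pilot $c=c(F)$ with $\|c-\mu\|\le K_0:=C/\eta$ under (8). Define, in this order,
$$
\delta=\frac{\eta^2}{72(K_0+11)},\quad \beta=\delta^{-2},\quad K=\frac{4\beta}{\eta},\quad R=\frac{(K+1)^2}{\delta},\quad k=\Big\lceil\frac R\delta\Big\rceil,\quad s=\frac{\delta^2}{2k}.
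$$
These constants depend only on $\epsilon_0$ and $\eta$. For $X\sim F$ put
$$
\pi=\min\{1,L/\|X-c\|\},\qquad Y=\pi\,(X-c),\qquad z=\langle g,Y\rangle/L,
$$
and let $\chi(z)=\delta^{-1/2}\tanh(\delta^{1/2}z)$. Below, $E$ integrates over $X$ with $g$ fixed, and $E_g$ integrates over $g$.

Let $\theta=(m,M,P,\lambda)$ range over points $m\in\mathbb R^d$, symmetric matrices $0\preceq M\preceq K^{-2}I$, orthogonal projections $P$ of rank at most $k$, and $\lambda\in[0,2]$. Write
$$
f=f_{m,M}(X)=e^{-\langle X-m,\,M(X-m)\rangle},\qquad h=h(X)=(\lambda-\|P(X-m)\|)_+,
$$
$$
U(\theta)=O(m;F)+|E(fh\pi)-1|+\sup_{\|u\|=1}E\big(\min\{|\langle u,X-m\rangle|,R\}-\|P(X-m)\|\big)_+ ,
$$
$$
J(g,\theta;F)=E\{fh\,\chi(z)\}-\beta\,(Ef+s\operatorname{tr}M)-\eta\,U(\theta).
$$
The penalty $U$ is small when $m$ is central, the weights have mean near one, and $P$ misses no direction containing visible outliers. The factor $f$ is a slowly varying version of the spectral filtering of Diakonikolas *et al.* (2016). Finally set
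$$
V(g;F)=\max_\theta J(g,\theta;F),\qquad T(F)=c(F)+L\,E_g\{g\,V(g;F)\}. \tag{9}
$$
The maximum exists because $J$ is continuous in $\theta$ and $O(m;F)\to\infty$ as $\|m\|\to\infty$. The averaging in (9) is the device behind the Steiner point, its functional version (Sellke, 2020), and Gaussian smoothing in online optimization (Abernethy *et al.*, 2014).

**Proposition 4** *Given $\epsilon_0$ and $\eta$, let $L$ be sufficiently large and $\tau=L/\sqrt d$ sufficiently small. Then the functional (9) is translation and orthogonally equivariant, and*

*(1) it is $\{1+(17+\ell)\eta\}L$-Lipschitz on $\mathcal P$;*

*(2) $\|T(F)-\mu\|\le\dfrac{\epsilon}{4(1-\epsilon)}+\eta$ for every $F$ of the form (8).*

**Proof (of Proposition 3)** For $j\ge3$ take $\epsilon_0=1/2-1/j$, and choose $\eta$ with $(17+\ell)\eta\le1/j$. Proposition 4 applies with $L=L_d/(1+1/j)$ for all large $d$. Returning to the original units and using (5), we obtain an estimator with $LSS_2\le L_d$ and
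$$
B_2(T;\epsilon)\le\Big(1+\frac1j\Big)\Big(\frac{\epsilon}{4(1-\epsilon)}+\frac1j\Big)\frac{\sqrt d}{L_d}\qquad(0<\epsilon<1/2-1/j).
$$
Let $j=j(d)\to\infty$ sufficiently slowly. Corollary 1 gives the matching lower bound. ∎

## 4. Concluding remarks

At the normal model with identity covariance, a bias of order $\sqrt d$ is unavoidable for any estimator whose Euclidean local shift sensitivity stays bounded as $d$ grows. In the range $1\ll L\ll\sqrt d$, the smallest possible product of the sensitivity bound and the maximum bias is asymptotic to $\epsilon\sqrt d/(4(1-\epsilon))$. Contamination by a single shifted normal distribution already forces this value.

Our results leave several questions open. We have not determined the constant when $L$ is bounded, when $L$ is of order $\sqrt d$, or when $p\ne2$. For $p=1$ and $p>2$ we have proved only the lower bound. The estimator (9) uses the known scale, and we do not claim that it can be computed efficiently. In ease of computation the weighted $L^2$-median of Example 1 keeps its advantage.

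## Appendix

We use two standard facts. For a Lipschitz function $V$, Gaussian integration by parts gives $E_g\{gV(g)\}=E_g\nabla V(g)$ (Stein, 1981). For a square integrable $V$, the Cauchy–Schwarz inequality in each direction gives $\|E_g\{gV(g)\}\|\le(E_gV^2)^{1/2}$.

**Proof (of Proposition 2)** Let $\sigma=\min_mO(m;F)$, and let $D(F)=\{m:O(m;F)\le2\sigma\}$. This set is nonempty, compact and convex. Take a second distribution $\tilde F$, with minimum $\tilde\sigma$ attained at $\tilde m$. Put $\Delta=\ell E\|X-\tilde X\|_p$, which we may assume positive.

If $m\in D(F)$, then $O(m;\tilde F)\le2\tilde\sigma+3\Delta$ by (6). Let $t=3\Delta/(\tilde\sigma+3\Delta)$. By convexity, $(1-t)m+t\tilde m\in D(\tilde F)$. By (6), this point is within $t(3\tilde\sigma+3\Delta)\le9\Delta$ of $m$. By symmetry, the $L^p$ Hausdorff distance between $D(F)$ and $D(\tilde F)$ is at most $9\Delta$.

Let $c_0(F)=E_g\{g\max_{m\in D(F)}\langle g,m\rangle\}$ be the Steiner point of $D(F)$. It is translation equivariant. It lies in $D(F)$, since it is the mean gradient of the support function. Put $\gamma_q=(E|g_1|^q)^{1/q}$. As $2\le q<\infty$, for $\|u\|_q=1$ we have
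$$
|\langle u,c_0(F)-c_0(\tilde F)\rangle|\le9\Delta\,E_g\{|\langle u,g\rangle|\,\|g\|_q\}\le9\Delta\,d^{1/2-1/q}\,\gamma_qd^{1/q}.
$$
Thus $c_0$ is $L_0\sqrt d$-Lipschitz with $L_0=9\ell\gamma_q$. Under (2), the bounds (6) and (7) give
$$
\|c_0(F)-\mu\|_p\le3\,O(\mu;F)\le3b_0\epsilon\,d^{1/p-1/2}.
$$

For $L\ge L_0$ let $d_0=\min\{d,\lfloor(L/L_0)^2\rfloor\}$. Divide the coordinates into at most $2d/d_0$ blocks of size at most $d_0$, and define $c$ by applying $c_0$ in each block. By Minkowski's inequality $c$ is $L$-Lipschitz. Its bias is at most
$$
3b_0\epsilon\,d_0^{1/p-1/2}(2d/d_0)^{1/p}\le6b_0\epsilon\,d^{1/p}/\sqrt{d_0},
$$
which is of the required order. For $p=2$, averaging the rotated versions of $c$ over the orthogonal group preserves both bounds and gives orthogonal equivariance. The upper bound on $B_p^*$ follows from (5).

For the lower bound, Corollary 1 and $\kappa\le\gamma_qd^{1/q}$ give $B_p^*\ge\epsilon d^{1/p}/(4\gamma_qL)$. It remains to use Huber's (1964) two-point argument. For $v=2\epsilon d^{-1/2}(1,\dots,1)$, the total variation distance between $N(0,I)$ and $N(v,I)$ is at most $\epsilon$. Their contamination neighborhoods therefore intersect, and $B_p^*\ge\|v\|_p/2=\epsilon d^{1/p-1/2}$. ∎

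**Proof (of Proposition 4)** Equivariance follows from that of $c$ and from the rotation invariance of $g$. We record some elementary bounds. The function $f_{m,M}(x)\in(0,1]$ is $1/K$-Lipschitz in $x-m$. The function $h\in[0,2]$ is 1-Lipschitz. Hence $fh\in[0,2]$ is $(1+2\eta)$-Lipschitz. As functions of $X-c$, the vector $Y$ is 1-Lipschitz and $\pi$ is $1/L$-Lipschitz. Also $\|Y\|\le L$, $\beta\ge4\delta^{-1/2}+4$, and
$$
|\chi(z)|\le\min(|z|,\delta^{-1/2}),\qquad|\chi(z)-z|\le\delta|z|^3/3,\qquad0\le1-\chi'(z)\le\min(1,\delta z^2).
$$

*Part (1).* Couple $X\sim F$ with $\tilde X\sim\tilde F$ and put $W=E\|X-\tilde X\|$. Assume $L\ge1/\eta$. Then
$$
E\|(X-c)-(\tilde X-\tilde c)\|\le W+\eta LW\le2\eta LW .
$$
For every $\theta$, passing from $F$ to $\tilde F$ changes the first term of $J$ by at most
$$
(1+2\eta)E\{\|X-\tilde X\|\,|z|\}+2E|\langle g,Y-\tilde Y\rangle|/L .
$$
This bound does not depend on $\theta$. By Minkowski's inequality, its $L^2$-norm in $g$ is at most $(1+6\eta)W$.

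The second term of $J$ changes by at most $\beta W/K\le\eta W$. The three summands of $U$ change by at most $\ell W$, $7W$ and $2W$. Therefore
$$
\big(E_g|V(g;F)-V(g;\tilde F)|^2\big)^{1/2}\le\{1+(16+\ell)\eta\}W .
$$
Multiplying by $L$ and adding the contribution $\eta LW$ of the pilot proves (1).

*Part (2).* Let $F$ be as in (8), with $\mu=0$. Let $G$ be the event, of probability $1-\epsilon$, that $X$ comes from the normal component. We write $o(1)$ for terms that vanish as $L\to\infty$ and $\tau\to0$, with $\epsilon_0$ and $\eta$ fixed, uniformly in $F$, $g$ and $\theta$. By (6) and (7), for every $\theta$,
$$
O(0;F)=o(1),\qquad\|m\|\le U(\theta)+o(1). \tag{10}
$$

*Step 1: good observations keep their weight.* We have
$$
\lambda-fh\pi\le\|P(X-m)\|+2(1-f)+2(1-\pi).
$$
On $G$ we can write $X=\tau Z$. Then $1-f\le\tau^2\langle Z,MZ\rangle+\|m\|/K$ and $1-\pi\le|\,\|Z\|/\sqrt d-1|+K_0/L$. Also $E\|PZ\|\le\sqrt k$, and $d=L^2/\tau^2\to\infty$. Hence, for every $\theta$,
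$$
E(\lambda-fh\pi;G)\le2\|m\|+2\tau^2\operatorname{tr}M+o(1). \tag{11}
$$

*Step 2: a comparison parameter.* Let $M_*$ minimize $H(M)=Ef_{0,M}+s\operatorname{tr}M$ over $0\preceq M\preceq K^{-2}I$. Write $f_*=f_{0,M_*}$ and $H_*=H(M_*)$. Since $H_*\le H(0)=1$, we have $\operatorname{tr}M_*\le1/s$.

The weight belonging to $(M+M_*)/2$ is $(f_{0,M}f_*)^{1/2}$. Thus $H((M+M_*)/2)\ge H_*$ says that $E(f_{0,M}^{1/2}-f_*^{1/2})^2\le H(M)-H_*$. Consequently
$$
E|f_{m,M}-f_*|\le2\sqrt{H(M)-H_*}+\|m\|/K . \tag{12}
$$

Next start from $P=0$. Suppose that some unit vector $u$ has $E(\min\{|\langle u,X\rangle|,R\}-\|PX\|)_+>\delta$. Adding $u$ to the range of $P$ then increases $E\min\{\|PX\|,R\}$ by more than $\delta$. After at most $k$ such steps we reach a projection $P_*$ for which no such $u$ exists.

For the parameters $(0,M_*,P_*,\lambda)$, the quantity $E(fh\pi)$ is continuous in $\lambda$ and vanishes at $\lambda=0$. At $\lambda=2$ it is at least $2(1-\epsilon_0)-o(1)>1$, by (11). Choose $\lambda_*$ that makes it equal to 1. Then $\theta_*=(0,M_*,P_*,\lambda_*)$ does not depend on $g$, and
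$$
U(\theta_*)\le\delta+o(1). \tag{13}
$$

*Step 3: weighted second moments.* From now on $\theta=(m,M,P,\lambda)$ is any maximizer of $J(g,\cdot\,;F)$. We have $J(g,\theta)\le2\delta^{-1/2}-\beta s\operatorname{tr}M$ and $J(g,\theta_*)\ge-2\delta^{-1/2}-\beta-\eta U(\theta_*)$. So $\operatorname{tr}M$ is bounded by a constant depending only on $\epsilon_0$ and $\eta$, and $\tau^2\operatorname{tr}M=o(1)$.

Let $S$ be the orthogonal projection on $\ker(M-K^{-2}I)$. Let $u$ be a unit vector with $Su=0$. For small $t>0$ the matrix $M_t=M+tuu^\top$ is admissible, and $f_{m,M_t}\le f$. Put $e_t=E(f-f_{m,M_t})$. Replacing $M$ by $M_t$ increases $J$ by at least
$$
(\beta-2\delta^{-1/2}-2)e_t-\beta st\ge\beta(e_t/2-st).
$$
Maximality gives $e_t\le2st$. Divide by $t$ and let $t\downarrow0$. By monotone convergence,
$$
E\{f\langle u,X-m\rangle^2\}\le2s\qquad(\|u\|=1,\ Su=0). \tag{14}
$$
Furthermore, $\|S(X-m)\|^2\le K^2\langle X-m,M(X-m)\rangle$ and $xe^{-x}\le1$. Together with (14) and $2s\le1$, this gives
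$$
f\,\|S(X-m)\|^2\le K^2,\qquad E\{f\langle u,X-m\rangle^2\}\le(K+1)^2\quad\text{for all }\|u\|=1. \tag{15}
$$

For $M_*$, minimality of $H$ gives $e_t\le st$ directly. Hence (14) and (15) also hold for $f_*$, with $m=0$ and the corresponding projection $S_*$. The rank of $S_*$ is at most $K^2\operatorname{tr}M_*\le K^2/s$.

*Step 4: the perturbation is uniformly small.* Put
$$
\Gamma(g)=\sup_h|E\{f_*\,h\,\chi(z)\}|,
$$
where $h$ ranges over the functions given by all admissible $(m,P,\lambda)$. We claim that
$$
E_g\Gamma\le6\delta+o(1). \tag{16}
$$

Partition the ball of radius $K/\delta$ in the range of $S_*$ into cells $C_1,\dots,C_N$ of diameter at most $\delta$. The number $N$ is bounded in terms of $\epsilon_0$ and $\eta$. Given $h$, let $\bar h$ equal on each cell the value of $h$ at one point of that cell, and let $\bar h=0$ outside the ball.

We have $|h(X)-h(S_*X)|\le\|P(I-S_*)X\|$. Summing (14) over an orthonormal basis of the range of $P$ gives $E\{f_*\|P(I-S_*)X\|^2\}\le2ks=\delta^2$. When $S_*X$ lies outside the ball, (15) gives $f_*\le\delta^2$. Hence
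$$
\big[E\{f_*(h(X)-\bar h(S_*X))^2\}\big]^{1/2}\le\delta+\delta+2\delta .
$$
Put $y_j=E(f_*Y;\,S_*X\in C_j)$. Replacing first $\chi(z)$ by $z$ and then $h(X)$ by $\bar h(S_*X)$, we obtain
$$
\Gamma(g)\le\frac{2\delta}3E|z|^3+4\delta\,(Ez^2)^{1/2}+\frac2L\sum_{j=1}^N|\langle g,y_j\rangle| .
$$
The vectors $y_j$ do not depend on $g$. By (15),
$$
\|y_j\|\le\sup_{\|u\|=1}E\{f_*|\langle u,X-c\rangle|\}\le K+1+K_0 .
$$
Given $X$, the variable $z$ is centered normal with variance at most 1. Taking $E_g$ therefore proves (16).

*Step 5: the maximizer has a small penalty.* Put $\Delta=H(M)-H_*\ge0$. By (12) and $|h\chi|\le2\delta^{-1/2}$,
$$
\begin{aligned}
J(g,\theta)&\le\Gamma+2\delta^{-1/2}\big(2\sqrt\Delta+\|m\|/K\big)-\beta\big(H_*+\Delta-\|m\|/K\big)-\eta U(\theta)\\
&\le\Gamma+4\delta-\beta H_*-\tfrac\eta2U(\theta)+o(1).
\end{aligned}
$$
The second line uses $4\delta^{-1/2}\sqrt\Delta-\beta\Delta\le4\delta$, the bound $(2\delta^{-1/2}+\beta)/K\le\eta/2$, and (10). On the other hand, (13) gives $J(g,\theta_*)\ge-\Gamma-\beta H_*-\eta\delta-o(1)$. Comparing the two, we find
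$$
U:=U(\theta)\le\{4\Gamma(g)+10\delta\}/\eta+o(1). \tag{17}
$$

*Step 6: the bias.* The function $V(\cdot\,;F)$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, $\nabla V=\nabla_gJ(g,\theta)$ for every maximizer $\theta$. Gaussian integration by parts gives $T(F)=E_gT_g$, where
$$
T_g=c+L\nabla V(g)=(1-Ev)\,c+E(vX),\qquad v=fh\pi\chi'(z).
$$
Put $\zeta=\delta Ez^2$, so that $E_g\zeta\le\delta$. By the definition of $U$, and by (10), (11) and Step 3,
$$
|Ev-1|\le U+2\zeta,\qquad\iota:=E(\lambda-v;G)\le2U+2\zeta+o(1). \tag{18}
$$

Let $\|u\|=1$. We have $0\le v\le\min(h,2f)$. Where $v>0$, it follows that $\|P(X-m)\|=\lambda-h\le\lambda-v$. Therefore
$$
v\langle u,X\rangle\le2\|m\|+v(\lambda-v)+2f\big(|\langle u,X-m\rangle|-\|P(X-m)\|\big)_+ .
$$
By (15), $E\{f(|\langle u,X-m\rangle|-R)_+\}\le(K+1)^2/R=\delta$. Combining this with the last summand of $U$ and with (10), we get
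$$
E\{v\langle u,X\rangle\}\le E\{v(\lambda-v)\}+4U+2\delta+o(1). \tag{19}
$$

Let $x=E(\lambda-v;G^c)$. Then $0\le x\le2\epsilon\le1$ and $\lambda=Ev+\iota+x$. On $G$ use $v\le2$. On $G^c$ use $v(\lambda-v)=\lambda(\lambda-v)-(\lambda-v)^2$ and the Cauchy–Schwarz inequality. This yields
$$
\begin{aligned}
E\{v(\lambda-v)\}&\le2\iota+\lambda x-\frac{x^2}\epsilon\le x-\frac{1-\epsilon}{\epsilon}x^2+3\iota+|Ev-1|\\
&\le\frac{\epsilon}{4(1-\epsilon)}+3\iota+|Ev-1| .
\end{aligned}\tag{20}
$$

Since $\|c\|\le K_0$ and $u$ is arbitrary, (18)–(20) show that for almost every $g$
$$
\|T_g\|\le\frac{\epsilon}{4(1-\epsilon)}+(K_0+11)U+(2K_0+8)\zeta+2\delta+o(1).
$$
Insert (17), take $E_g$, and use (16). We obtain
$$
\|T(F)\|\le\frac{\epsilon}{4(1-\epsilon)}+\frac{36(K_0+11)\delta}{\eta}+o(1)=\frac{\epsilon}{4(1-\epsilon)}+\frac\eta2+o(1),
$$
which proves (2). ∎
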